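# Exact convergence rates and infeasibility certificates for multiplicative updates in nonnegative quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the long-run behavior of the multiplicative updates of Sha, Saul and Lee for nonnegative quadratic programming. If the objective stays bounded below, the iterates converge to a Karush–Kuhn–Tucker point and the error in the objective is $O(1/t^2)$. This requires no convexity, uniqueness or boundedness of level sets. For support vector machines (SVMs) on separable data, the error is either geometrically small or asymptotic to $c/t^2$, where $c$ is the value of a second maximum margin problem. We also treat convex problems with no minimum, such as SVMs on non-separable data. There the iterates, divided by $t$, always converge to a certificate that no minimum exists. For kernels with positive values, we identify the quadratic program that this certificate solves and prove the sharp rate $O(1/\log t)$.

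## 1 Introduction

Training a hard margin SVM amounts to minimizing a quadratic function over the nonnegative orthant. Sha, Saul and Lee [11] proposed a multiplicative update for this problem that changes all variables at once and has no step size. Their main theorem, for which they sketch a proof, states that the objective decreases to its minimum value. Sha, Lin, Saul and Lee [10] later gave a full proof for positive definite matrices. Neither theorem gives a rate. The rate analysis in [11] concerns a single coefficient, with all the others frozen at their optimal values.

More is known when the matrix is nonnegative and the linear term is negative. The update is then the image space reconstruction algorithm [6], whose convergence was proved by Eggermont [7]. Han, Han, Neumann and Prasad [8] showed that its rate is linear if the limit is strictly complementary and has a positive definite reduced Hessian, and that it can otherwise be sublinear. Different multiplicative rules for matrices of mixed sign appear in [4, 14].

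Related results exist for other interior methods. Tseng, Bomze and Schachinger [13] proved sublinear rates and convergence of the iterates for a first-order affine scaling method on quadratic programs; see also [3]. Chen and So [5] recently proved that bounded sequences of entropic mirror descent converge for subanalytic objectives, with a linear rate under strict complementarity and a growth condition. These results do not cover the updates of [11], whose scaling depends on all the coordinates and can degenerate or grow without bound.

The theorem of [11] also leaves out a case. A positive semidefinite matrix does not make the objective bounded below, and for SVMs it is unbounded exactly when the data are not separable. For nonexpansive iterations, the normalized iterates are known to converge in such situations [9], and this is used to detect infeasibility [2]. That theory does not apply to the multiplicative updates.

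In this paper we strengthen the theorem of [11] in three ways, without changing the algorithm. Theorem 1 gives convergence of the iterates and the optimal $O(1/t^2)$ rate, for singular and even indefinite matrices. Theorem 2 gives the exact rate in the convex case. Theorem 3 covers all convex problems that have no minimum. To our knowledge, all three are new for these updates. Complete proofs are in the appendices.

## 2 Nonnegative quadratic programming

The problem is to minimize
$$F(v)=\tfrac12v^TAv+b^Tv\quad\text{over } v\in\mathbb R^n,\ v\ge0. \tag{1}$$
Throughout, $A$ is symmetric with positive diagonal and $b$ is arbitrary. For positive semidefinite $A$, the condition on the diagonal only excludes zero rows, where the update is undefined. Constants in $O(\cdot)$ may depend on $A$, $b$ and the starting point.

### 2.1 Multiplicative updates

Let $A^\pm_{ij}=\max(\pm A_{ij},0)$ and $|A|=A^++A^-$. At a point $v$, write $a=A^+v$ and $c=A^-v$. The update of [11] is
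$$v_i\longleftarrow \gamma_iv_i,\qquad \gamma_i=\frac{-b_i+\sqrt{b_i^2+4a_ic_i}}{2a_i}. \tag{2}$$
A coordinate that reaches zero stays there. We denote the iterates by $v(t)$, and always take $v(0)$ strictly positive.

### 2.2 Fixed points

Let $g=a-c+b$ be the gradient of $F$. When $\gamma_i>0$, eq. (2) gives
$$b_i=c_i/\gamma_i-a_i\gamma_i,\qquad g_i=(1-\gamma_i)(a_i+c_i/\gamma_i). \tag{3}$$
Thus $v$ is a fixed point when $v_ig_i=0$ for all $i$. It is a Karush–Kuhn–Tucker (KKT) point if in addition $g\ge0$. A KKT point is *strictly complementary* if $v_i+g_i>0$ for all $i$. Since fixed points need not be KKT points, descent alone does not establish optimality.

### 2.3 Monotonic convergence

Our first result makes no convexity assumption.

**Theorem 1** *The sequence $F(v(t))$ is nonincreasing. Unless it tends to $-\infty$, the iterates converge to a KKT point $v^*$, and*
$$F(v(t))-F(v^*)=O(t^{-2}),\qquad \sum_{s\ge t}\|v(s+1)-v(s)\|=O(t^{-1/2}).$$
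*In particular, if $A$ is positive semidefinite and problem (1) is bounded below, the iterates converge to a global minimizer.*

The proof is in Appendix A. Boundedness of the iterates is part of the conclusion.

### 2.4 Asymptotic convergence

In the convex case we can say exactly when the rate $t^{-2}$ occurs. Write $A=X^TX$, where $X$ has columns $X_i$. With $v^*$ the limit in Theorem 1, set $g^*=Av^*+b$ and $d=|A|v^*$, and partition the indices into
$$B=\{i:v_i^*>0\},\qquad N=\{i:g_i^*>0\},\qquad D=\{i:v_i^*=g_i^*=0\}.$$

**Theorem 2** *Let $A$ be positive semidefinite and let problem (1) be bounded below. Suppose that no index has $b_i=d_i=0$. Then every minimizer is supported in $B$. Hence $D$ is empty if and only if a strictly complementary minimizer exists.*

*(i) If $D$ is empty, $v(t)$ converges to $v^*$ geometrically.*

*(ii) Otherwise $\|v(t)-v^*\|=\Theta(1/t)$, and*
$$t\,X(v(t)-v^*)\to\omega,\qquad t^2\,[F(v(t))-F(v^*)]\to\tfrac12\|\omega\|^2>0,$$
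*where $\omega$ is the vector of least norm satisfying*
$$X_i^T\omega=0\quad(i\in B),\qquad X_i^T\omega\ge d_i\quad(i\in D). \tag{4}$$

The proof is in Appendix B. The minimizer need not be unique. The condition on $b$ and $d$ always holds for SVMs. It cannot simply be dropped: for $F(v)=v^2/2$, the set $D$ is nonempty but the update reaches zero in one step.

### 2.5 Unbounded objectives

When a convex problem has no minimum, the updates are governed by a second quadratic program, built from $|A|$:
$$\text{minimize }\ \Phi(u)=\tfrac12u^T|A|u+b^Tu\quad\text{over }\ \mathcal C=\{u\ge0:Au=0\}. \tag{5}$$
Any $u\in\mathcal C$ with $b^Tu<0$ certifies that problem (1) is unbounded, because $F(su)=s\,b^Tu$.

**Theorem 3** *Let $A$ be positive semidefinite and let problem (1) be unbounded below.*

*(i) The vectors $v(t)/t$ converge to some $u^*\in\mathcal C$, with error $O((\log t)^{-1/2})$, and*
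$$\lim_{t\to\infty}F(v(t))/t=b^Tu^*=2\Phi(u^*)<0.$$

*(ii) If $A$ has no zero entries, then $u^*$ is a KKT point of problem (5).*

*(iii) If in addition $|A|$ is positive semidefinite, then $u^*$ solves problem (5) and $\|v(t)/t-u^*\|=O(1/\log t)$. This bound cannot be improved to $o(1/\log t)$.*

The proof, in Appendix C, centers the auxiliary function of [11] at the dilated point $(1+1/t)v(t)$. This yields a Lyapunov function for $v(t)/t$. By Theorems 1 and 3, $v(t)/t$ converges for every convex instance, and its limit is zero exactly when a minimizer exists.

## 3 Support vector machines

Consider examples $(x_i,y_i)$ with $y_i=\pm1$, and a kernel $K$ with feature map $\psi$ and $K(x_i,x_i)>0$. As in [11], we take hyperplanes through the origin. The dual problem is eq. (1) with $A_{ij}=y_iy_jK(x_i,x_j)$ and $b_i=-1$. We may take $X_i=y_i\psi(x_i)$, so that the classifier at time $t$ has normal vector $w(t)=Xv(t)$.

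### 3.1 Separable data

Theorem 2 applies to every separable data set. Let $w^*$ be the maximum margin normal vector. The set $D$ consists of the examples that lie on the margin but have zero weight in every dual solution. If there are none, $w(t)$ converges geometrically. Otherwise
$$w(t)=w^*+\omega/t+o(1/t).$$
By eq. (4), $\omega$ solves a maximum margin problem for the examples in $D$, with required margins $d_i$, after the support vectors have been projected out. A similar nested problem arises for gradient descent on logistic regression with degenerate data [12].

For example, take the linear kernel and the points $(1,0)$ and $(-1,-1)$, with labels $+1$ and $-1$. Then $v^*=(1,0)$, $D=\{2\}$, $d_2=1$ and $\omega=(0,1)$. From every positive start, the error in the objective is asymptotic to $1/(2t^2)$. The rate $O(t^{-2})$ in Theorem 1 is therefore optimal.

### 3.2 Non-separable data

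If the data are not separable, Gordan's alternative shows that $\mathcal C\ne\{0\}$, so the dual is unbounded. Theorem 3 then produces a nonzero $u^*\ge0$ with $\sum_iu_i^*y_i\psi(x_i)=0$, which proves that no separating hyperplane exists. If the kernel is positive on all pairs of training inputs, then $|A|$ is the kernel matrix and part (iii) applies. The objective then falls with a limiting slope that is independent of the initialization.

For example, take $K(x,x')=1+xx'$ and the inputs $-\frac12,\frac12,0,1$, with labels $+1,+1,-1,-1$. The cone $\mathcal C$ is given by $u\ge0$, $u_1+u_2=u_3+u_4$ and $u_2-u_1=2u_4$. On it,
$$\Phi(u)=2\left(u_1+u_2-\tfrac12\right)^2+2u_4^2-\tfrac12.$$
Hence $v(t)/t\to(\frac14,\frac14,\frac12,0)$ and $F(v(t))/t\to-1$. Appendix C shows that the error in $v(t)/t$ is not $o(1/\log t)$ for this example.

## 4 Conclusion

The multiplicative updates resolve every convex instance of problem (1): they converge to a minimizer or, after normalization, to a certificate that none exists. For separable SVMs, their rate is determined by the examples on the margin. Our rates describe a fixed instance as $t\to\infty$, and do not bound the length of the initial transient in terms of the input size. We leave open whether Theorem 3(ii) holds for matrices with zero entries.

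## A Proof of Theorem 1

In the appendices, $C$ denotes a positive constant independent of $t$, which may change from line to line. A prime marks the next iterate, and $\circ$ is the entrywise product.

### A.1 Descent and discarded coordinates

For $v\ge0$ and $\eta>0$, the inequalities $1+\log\eta_i+\log\eta_j\le\eta_i\eta_j\le\frac12(\eta_i^2+\eta_j^2)$ give the auxiliary bound of [11]:
$$F(v\circ\eta)-F(v)\le\sum_iv_i\left[\tfrac12a_i(\eta_i^2-1)-c_i\log\eta_i+b_i(\eta_i-1)\right]. \tag{6}$$
By continuity, $\eta_i=0$ is allowed when $c_i=0$. For $v_i>0$, the bracket vanishes at $\eta_i=1$ and is minimized at $\gamma_i$. This proves monotonicity.

Call $i$ *discarded* if $v_i(t)=0$ for some $t$. Now $\gamma_i=0$ requires $b_i\ge0$ and $c_i=0$. So a discarded row of $A$ has negative entries only in columns that were discarded earlier. This has two consequences for a discarded index $i$.

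- At every $v\ge0$ that vanishes on the discarded indices, $g_i=(|A|v)_i+b_i\ge0$.
- Every $\xi\ge0$ with $A\xi=0$ has $\xi_i=0$. Indeed, induction on the time of discarding gives $0=(A\xi)_i\ge A_{ii}\xi_i$.

After finitely many steps, the iteration is that of the subproblem on the remaining indices. By these two facts it suffices to prove Theorems 1 and 3 for that subproblem. In their proofs we therefore assume $v(t)>0$ for all $t$.

### A.2 Estimates for one step

Let $\varphi(x)=\log x+1/x-1\ge0$. For $x\ge1$, the series for $-\log(1-y)$ at $y=1-1/x$ gives $\varphi(x)\ge\frac12(1-1/x)^2$. For $0<x\le1$, the inequality $\log x\ge\frac12(x-1/x)$ gives
$$\varphi(x)\ge\frac{(1-x)^2}{2x},\qquad \varphi(x)\ge x-1-\log x. \tag{7}$$
The next lemma is used with $\lambda=1$ here, and with $\lambda>1$ in Appendix C.

**Lemma 1** *Let $v,v'>0$ be consecutive iterates and let $1\le\lambda\le2$. Put $\eta=\gamma/\lambda$, $e=\lambda a-c/\lambda+b$, and*
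$$R=\sum_iv_ir_i,\qquad r_i=\tfrac12a_i(\eta_i-1)^2+c_i\varphi(\eta_i).$$
*Then, with $C$ depending only on $A$ and $b$,*
$$F(v')\le F(\lambda v)-R-(\lambda^2-1)\sum_iv_ic_i\log\eta_i, \tag{8}$$
$$\|v'/\lambda-v\|^2\le CR,\qquad \sum_iv_ie_i^2\le C(1+\|v\|)R. \tag{9}$$

*Proof.* Apply eq. (6) at $\lambda v$ and substitute $b_i=c_i/(\lambda\eta_i)-\lambda a_i\eta_i$. The result is
$$F(v')-F(\lambda v)\le-\sum_iv_i\left[\tfrac12\lambda^2a_i(\eta_i-1)^2+c_i(\lambda^2\log\eta_i+1/\eta_i-1)\right],$$
which implies eq. (8). The first bound in eq. (9) follows from $a_i\ge A_{ii}v_i$. The same substitution gives
$$e_i=(1-\eta_i)(\lambda a_i+c_i/\gamma_i). \tag{10}$$
If $\eta_i\ge1$, then $|e_i|\le2[a_i(\eta_i-1)+c_i(1-1/\eta_i)]$, and Cauchy–Schwarz gives $e_i^2\le8(a_i+c_i)r_i$. If $\eta_i\le1$, then eqs. (7) and (10) give $e_i^2\le8(a_i+c_i/\eta_i)r_i$, where $c_i/\eta_i=\lambda(a_i\gamma_i+b_i)\le4a_i+2|b_i|$. In both cases $e_i^2\le C(1+\|v\|)r_i$. ∎

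### A.3 An error bound

The next lemma converts descent into a rate. Its division of the coordinates into those with small value and those with small gradient follows Tseng, Bomze and Schachinger [13]. Its last step is the standard Łojasiewicz argument [1]. Our version allows unbounded points and a constraint that holds only approximately.

**Lemma 2** *Let $f$ be a quadratic function on $\mathbb R^n$ and $L$ a subspace. For all large $t$, let $u(t)\ge0$, $y(t)\in L^\perp$, $e(t)\in\mathbb R^n$, $\rho_t\ge0$, $h_t>0$ and $H_t\in\mathbb R$ satisfy the following.*

*(a) At time $t$, each of these quantities is at most $C\rho_t$:*
$$\sum_iu_ie_i^2,\quad\|\nabla f(u)+y-e\|,\quad\operatorname{dist}(u,L),\quad|y^Tu|,\quad|H_t-f(u)|.$$

*(b) $H_t$ is bounded below, $H_t-H_{t+1}\ge h_t\rho_t$, and $\sum_th_t=\infty$.*

*Then $\liminf\rho_t=0$, and $\Delta_t=H_t-\lim_sH_s$ satisfies*
$$\Delta_t=O\Big(\big(\textstyle\sum_{s<t}h_s\big)^{-2}\Big),\qquad \sum_{s\ge t}h_s\sqrt{\rho_s}=O(\Delta_t^{1/4}).$$

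*Proof.* By (b), $\sum h_t\rho_t<\infty$, so $\liminf\rho_t=0$.

For each index set $J$, consider the linear system in $(\bar u,\bar y)\in\mathbb R^n\times L^\perp$:
$$\bar u\in L,\qquad \bar u_i=0\ \ (i\in J),\qquad(\nabla f(\bar u)+\bar y)_i=0\ \ (i\notin J).$$
At any solution, $\nabla f(\bar u)$ is orthogonal to $\{x\in L:x_J=0\}$. Two solutions therefore satisfy
$$f(\bar u)-f(\tilde u)=\tfrac12(\nabla f(\bar u)+\nabla f(\tilde u))^T(\bar u-\tilde u)=0.$$
So, as $J$ varies, the values of $f$ at solutions form a finite set $V$.

Fix $t$ with $\rho=\rho_t\le1$, and take $J=\{i:u_i\le|e_i|\}$. From $u_ie_i^2\le C\rho$ we obtain
$$u_i\le C\rho^{1/3}\ \text{ and }\ u_i|e_i|\le C\rho^{2/3}\quad(i\in J),\qquad |e_i|\le C\rho^{1/3}\quad(i\notin J).$$
Thus $(u,y)$ solves the system for $J$ up to a residual $O(\rho^{1/3})$. The residual of an inconsistent linear system is bounded away from zero. For a consistent system, the distance to the solution set is at most a constant times the residual. There are finitely many systems, so for some $\varepsilon>0$, whenever $\rho\le\varepsilon$ there is a solution with $\|u-\bar u\|\le C\rho^{1/3}$. Since $y^T\bar u=0$ and $\bar u_J=0$,
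$$f(u)-f(\bar u)=\sum_{i\in J}e_iu_i+\sum_{i\notin J}e_i(u_i-\bar u_i)-y^Tu+O(\rho^{2/3})=O(\rho^{2/3}).$$

Hence $\operatorname{dist}(H_t,V)\le C\rho_t^{2/3}$ whenever $\rho_t\le\varepsilon$. A subsequence with $\rho_t\to0$ shows that $\lim H_t\in V$, so $\operatorname{dist}(H_t,V)=\Delta_t$ for large $t$. It follows that $\Delta_t\le C\rho_t^{2/3}$ for all large $t$, the case $\rho_t>\varepsilon$ being trivial.

If $\Delta_t>0$, concavity gives
$$\Delta_t^{1/4}-\Delta_{t+1}^{1/4}\ge\tfrac14\Delta_t^{-3/4}h_t\rho_t\ge h_t\sqrt{\rho_t}/C.$$
If also $\Delta_{t+1}>0$, convexity gives
$$\Delta_{t+1}^{-1/2}-\Delta_t^{-1/2}\ge\tfrac12\Delta_t^{-3/2}h_t\rho_t\ge h_t/C.$$
If $\Delta_t=0$, then $\Delta_s=\rho_s=0$ for all $s\ge t$. Summation proves both claims. ∎

### A.4 Completion of the proof

Suppose that $F(v(t))$ is bounded below. Lemma 1 with $\lambda=1$ gives $e=g$ and $F(v(t))-F(v(t+1))\ge R_t$. The steps are therefore bounded, and $\|v(t)\|=O(t)$. Hence Lemma 2 applies with $f=F$, $L=\mathbb R^n$, $u=v$, $y=0$, $H_t=F(v(t))$, and
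$$h_t=(1+\|v(t)\|)^{-1},\qquad \rho_t=(1+\|v(t)\|)R_t.$$
By eq. (9),
$$\sqrt{1+\|v'\|}-\sqrt{1+\|v\|}\le\frac{\|v'-v\|}{\sqrt{1+\|v\|}}\le Ch_t\sqrt{\rho_t}.$$
The right side is summable, so the iterates are bounded. Then $h_t\ge1/C$, and Lemma 2 gives both estimates in the theorem. In particular, $v(t)$ has a limit $v^*$.

Since $R_t\to0$, eq. (9) gives $v_i^*g_i^*=0$. If $g_i^*<0$, then eq. (3) gives $\gamma_i>1$ for all large $t$. This forces $v_i^*>0$, a contradiction. So $v^*$ is a KKT point. ∎

## B Proof of Theorem 2

For every $v\ge0$,
$$F(v)-F(v^*)=\tfrac12\|X(v-v^*)\|^2+g^{*T}v, \tag{11}$$
and both terms are nonnegative. Put $q(t)=X(v(t)-v^*)$, so that $g=g^*+X^Tq$. Theorem 1 gives $q=O(1/t)$ and $v-v^*=O(t^{-1/2})$.

Let $i\in N$. Unless $i$ is discarded, eventually $g_i\ge g_i^*/2$ and $0<\gamma_i<1$. Then $c_i/\gamma_i=a_i\gamma_i+b_i$ is bounded, and eq. (3) keeps $\gamma_i$ away from one. Thus $v_N(t)=O(\theta^t)$ for some $\theta<1$.

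Let $i\notin N$. Then $d_i\ge|(Av^*)_i|=|b_i|$, so the hypothesis gives $d_i>0$. By Appendix A.1, $i$ is not discarded. Eq. (3) gives $|g_i|=a_i|1-\gamma_i|+c_i|1/\gamma_i-1|$, and $a_i+c_i\to d_i$. Hence $|\gamma_i-1|\le C|g_i|=O(1/t)$ for large $t$. Consequently $m_i:=a_i+c_i/\gamma_i=d_i+O(t^{-1/2})$, and
$$v_i'-v_i=-v_ig_i/m_i,\qquad d_i\log\gamma_i=-g_i+O(t^{-3/2}). \tag{12}$$

*The support of the limit.* Let $\bar v$ be any minimizer. By eq. (11), $X\bar v=Xv^*$ and $\bar v_N=0$. Thus $\sum_{i\notin N}(\bar v_i-v_i^*)g_i=0$ at every iterate. Summing eq. (12) over time shows that
$$\sum_{i\notin N}(\bar v_i-v_i^*)\,d_i\log v_i(t)$$
converges. The terms with $i\in B$ converge. A term with $i\in D$ is zero if $\bar v_i=0$, and otherwise tends to $-\infty$. Hence $\bar v$ is supported in $B$. All minimizers have gradient $g^*$, so the claim about strict complementarity follows.

*Contraction.* Let $P$ be the orthogonal projection onto the span of $\{X_i:i\in B\}$, and put $p=Pq$. Then $g_B=X_B^Tp$, and eq. (12) gives
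$$p'=(I-S_t)p+PX_D(v_D'-v_D)+O(\theta^t),\qquad S_t=X_B\operatorname{diag}(v_i/m_i)X_B^T.$$
The limit $S=X_B\operatorname{diag}(v_i^*/d_i)X_B^T$ is positive definite on the range of $P$. The inequality $2|\xi_i\xi_j|\le\xi_i^2v_j^*/v_i^*+\xi_j^2v_i^*/v_j^*$ gives $A_{BB}\preceq\operatorname{diag}(d_i/v_i^*)$, so the eigenvalues of $S$ are at most one. After increasing $\theta<1$, we obtain for large $t$
$$\|p'\|\le\theta\|p\|+C\|v_D\|\,\|q\|+C\theta^t. \tag{13}$$
Also, with $Y=(I-P)X_D$,
$$q=p+Yv_D+O(\theta^t). \tag{14}$$
If $D$ is empty, these relations show that $p$ and $q$ decay geometrically. By eq. (12), so do the steps. This proves (i).

*The degenerate coordinates.* Let $D$ be nonempty, and suppose that $Yz=0$ for some nonzero $z\ge0$. Then $X_Dz=X_B\xi$ for some $\xi$. Adding $\epsilon z$ to $v_D^*$ and $-\epsilon\xi$ to $v_B^*$, for small $\epsilon>0$, produces a minimizer not supported in $B$. This is impossible, so by compactness $\|z\|\le C\|Yz\|$ for all $z\ge0$.

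Eq. (14) now gives $v_D=O(1/t)$, and eq. (13) gives $p=O(t^{-2})$. All steps are then $O(t^{-2})$, so $v(t)-v^*=O(1/t)$.

The vectors $z(t)=t\,v_D(t)$ are bounded. Put $\Psi(z)=\frac12\|Yz\|^2-d_D^Tz$. Eq. (14) gives $g_D=Y^TYv_D+O(t^{-2})$, so eq. (12) becomes
$$d_i\log(z_i'/z_i)=-\partial_i\Psi(z)/t+O(t^{-3/2}).$$
This is a perturbed mirror descent, and we use the usual relative entropy argument (compare [7]). The function $\Psi$ is convex and coercive on the orthant. For any minimizer $\zeta\ge0$, put
$$\Lambda_t=\sum_{i\in D}d_i\left[\zeta_i\log(\zeta_i/z_i(t))-\zeta_i+z_i(t)\right]\ge0,$$
with $0\log0=0$. Since $z_i'-z_i=z_i\log(z_i'/z_i)+O(t^{-2})$,
$$\Lambda_{t+1}-\Lambda_t=-\frac{(z-\zeta)^T\nabla\Psi(z)}t+O(t^{-3/2})\le-\frac{\Psi(z)-\Psi(\zeta)}t+O(t^{-3/2}).$$
Thus $\Lambda_t$ converges and $\sum_t[\Psi(z(t))-\Psi(\zeta)]/t<\infty$. Some cluster point of $z(t)$ is therefore a minimizer. Choosing it as $\zeta$ gives $\Lambda_t\to0$, so $z(t)\to\zeta$. By eq. (14), $t\,q(t)\to\omega:=Y\zeta$.

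The optimality conditions for $\zeta$ are $Y^T\omega\ge d_D$ and $\|\omega\|^2=\zeta^Td_D$. Since $P\omega=0$, the vector $\omega$ satisfies eq. (4), and in particular $\omega\ne0$. Any other solution $\tilde\omega$ of eq. (4) has $\omega^T\tilde\omega=\zeta^TX_D^T\tilde\omega\ge\|\omega\|^2$, so $\omega$ has least norm. Finally, eq. (11) gives the limit for the objective, and $\|v-v^*\|\ge\|q\|/\|X\|$ gives the lower bound on the distance. ∎

## C Proof of Theorem 3

An unbounded convex problem has no KKT point, so $F(v(t))\to-\infty$ by Theorem 1. Lemma 1 with $\lambda=1$, Cauchy–Schwarz, and $F(v)\ge b^Tv$ give
$$\|v(t)-v(0)\|^2\le Ct\,[F(v(0))-F(v(t))]\le Ct\,(1+\|v(t)\|).$$
Hence $\|v(t)\|\le Ct$ for $t\ge1$.

### C.1 A Lyapunov function

Fix a shift $T\ge0$ and put $\tau=t+T$. The constants in this subsection do not depend on $T$, because we use only $\|v(t)\|\le C\tau$. Apply Lemma 1 at $v=v(t)$ with $\lambda=1+1/\tau$. Then
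$$\frac{v'}{\tau+1}=\frac v\tau\circ\eta,\qquad e=Av+b+\frac a\tau+\frac c{\tau+1}=Av+O(1). \tag{15}$$

We first bound $E=v^TAv$. Put $\sigma=1+(\tau R)^{1/3}$ and $J=\{i:v_i>\sigma\}$. By eqs. (9) and (15), $|(Av)_i|\le C\sigma$ for $i\in J$. The coordinates outside $J$ are at most $\sigma$, so $\|A_{JJ}v_J\|\le C\sigma$. Using the pseudoinverse,
$$v_J^TA_{JJ}v_J\le\|A_{JJ}^\dagger\|\,\|A_{JJ}v_J\|^2\le C\sigma^2.$$
As $A$ is positive semidefinite, $E\le2v_J^TA_{JJ}v_J+C\sigma^2\le C\sigma^2$. By Young's inequality, for each $\epsilon>0$,
$$E\le\epsilon\tau R+C_\epsilon. \tag{16}$$

Now let $Q(x)=x^TA^+x$ and $G_t=F(v)/\tau+Q(v/\tau)$. Then
$$(\tau+1)(G_{t+1}-G_t)=F(v')-\lambda F(v)+(\tau+1)\left[Q\Big(\frac v\tau\circ\eta\Big)-Q\Big(\frac v\tau\Big)\right].$$
The last term is at most $(\tau+1)\tau^{-2}\sum_iv_ia_i(\eta_i^2-1)$, which equals
$$(\lambda^2-1)\sum_iv_ia_i(\eta_i-1)+\frac1{\tau^2}\sum_iv_ia_i(\eta_i-1)+\frac{\tau+1}{\tau^2}\sum_iv_ia_i(\eta_i-1)^2.$$
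Here the second term is at most $\tau^{-2}\sqrt{2RQ(v)}\le C(R+1)/\tau$, and the third is at most $4R/\tau$. Combining this with eq. (8) and $F(\lambda v)-\lambda F(v)=\frac12\lambda(\lambda-1)E$, we obtain
$$(\tau+1)(G_{t+1}-G_t)\le-R+(\lambda^2-1)\sum_iv_i\left[a_i(\eta_i-1)-c_i\log\eta_i\right]+\frac{C(R+E+1)}\tau.$$

For $\eta_i\ge1$, write the bracket as $a_i(\eta_i-1-\log\eta_i)+(a_i-c_i)\log\eta_i$. For $\eta_i\le1$, write it as $c_i(\eta_i-1-\log\eta_i)+(a_i-c_i)(\eta_i-1)$ and use eq. (7). In both cases it is at most $r_i+|(Av)_i|\,|\eta_i-1|$. By eq. (9) and $\|Av\|^2\le\|A\|E$, the sum is at most $R+C\sqrt{ER}$. Since $\lambda^2-1\le3/\tau$,
$$(\tau+1)(G_{t+1}-G_t)\le-R+C(R+E+1)/\tau.$$

Insert eq. (16) with $\epsilon$ small. There are then constants $t_0$ and $C_1$ such that the right side is at most $-R/2+C_1/\tau$ for $t\ge t_0$. With $\kappa=C_1+\frac12$, define
$$H_t=G_t+\kappa/\tau,\qquad\rho_t=R+1/\tau.$$
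We have proved that
$$H_t-H_{t+1}\ge\frac{\rho_t}{4\tau}\qquad(t\ge t_0). \tag{17}$$

### C.2 Proof of part (i)

Take $T=0$ and $u(t)=v(t)/t$, a bounded sequence. Since $A^+=\frac12(|A|+A)$,
$$H_t=\Phi(u(t))+\frac E{2t}+\frac E{2t^2}+\frac\kappa t. \tag{18}$$
We apply Lemma 2 with $f=\Phi$, $L=\ker A$, $y=Av$ and $h_t=1/(4t)$. Condition (b) follows from eqs. (17) and (18). For condition (a):

- Eq. (9) gives $\sum_iu_ie_i^2\le CR$.
- Eq. (15) gives $\nabla\Phi(u)+y-e=c/(t(t+1))=O(1/t)$.
- Eq. (16) gives $y^Tu=E/t\le C\rho_t$, and hence $|H_t-\Phi(u)|\le C\rho_t$.
- $\operatorname{dist}(u,L)^2\le CE/t^2\le C\rho_t/t\le C\rho_t^2$.

Also $\|u'-u\|\le C\sqrt{\rho_t}/t$ by eq. (9). Writing $\ell=1/\log t$, the lemma gives
$$\Delta_t=O(\ell^2),\qquad\sum_{s\ge t}\|u(s+1)-u(s)\|\le C\sum_{s\ge t}\frac{\sqrt{\rho_s}}s=O(\ell^{1/2}). \tag{19}$$
So $u(t)$ converges to some $u^*\ge0$ at the stated rate.

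Along a subsequence with $\rho_t\to0$, we have $u^Te\to0$ by Cauchy–Schwarz. Condition (a) then gives
$$Au^*=0,\qquad\lim H_t=\Phi(u^*),\qquad u^{*T}\nabla\Phi(u^*)=0.$$
The last identity says that $b^Tu^*=2\Phi(u^*)$. Eq. (18) now gives $E/t\to0$ along the whole sequence, so $F(v(t))/t\to b^Tu^*$.

It remains to show that $\Phi(u^*)<0$, and for this we use the shift. Choose $t_1\ge t_0$ with $F(v(t_1))<-\kappa$. For large $T$, the shifted function satisfies
$$H_{t_1}=\frac{F(v(t_1))+\kappa}{t_1+T}+\frac{Q(v(t_1))}{(t_1+T)^2}<0.$$
It is nonincreasing from $t_1$ onward. For every fixed $T$ its limit is $b^Tu^*+Q(u^*)=\Phi(u^*)$. Hence $\Phi(u^*)<0$.

### C.3 Proof of part (ii)

Return to $T=0$, and put $d(t)=|A|u(t)$. Since $u^*\ne0$ and $A$ has no zero entries, $d(t)\to d^*:=|A|u^*>0$, and $a/t\to d^*/2$. Eqs. (15) and (16) give $\|e\|^2\le C(1+E)\le Ct\rho_t$. By eq. (10),
$$(\eta_i-1)^2\le e_i^2/a_i^2\le C\rho_t/t,$$
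which is summable by eq. (17). In particular $\eta_i\to1$, and
$$(\lambda a_i+c_i/\gamma_i)/t=d_i(t)+O(1/t+|\eta_i-1|).$$
Since $t^{-2}\le\rho_t/t$, eq. (10) yields $d_i(t)\log\eta_i=-e_i/t+O(\rho_t/t)$. Therefore, for each fixed $\xi\in\ker A$,
$$\sum_i\xi_id_i(t)\log\frac{u_i(t+1)}{u_i(t)}=-\frac{\xi^T\nabla\Phi(u(t))}t+O(\rho_t/t). \tag{20}$$

Suppose that $\xi\in\mathcal C$ has $\xi^T\nabla\Phi(u^*)=-2\beta<0$. Let $M$ bound all the $u_i(t)$, and put
$$W_t=\sum_i\xi_id_i(t)\log(M/u_i(t))\ge0.$$
By eq. (19), $d(t+1)\le(1+\epsilon_t)d(t)$ for some summable $\epsilon_t\ge0$. Eq. (20) gives, for large $t$,
$$W_{t+1}\le(1+\epsilon_t)\,(W_t-\beta/t+C\rho_t/t).$$
Divide by the bounded product $\prod_{s\le t}(1+\epsilon_s)$ and sum over $t$. This forces $W_t<0$ eventually, a contradiction. Thus $\xi^T\nabla\Phi(u^*)\ge0$ on $\mathcal C$, with equality at $\xi=u^*$. By Farkas' lemma, $\nabla\Phi(u^*)=\mu+A\nu$ with $\mu\ge0$ and $\mu^Tu^*=0$. These are the KKT conditions.

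### C.4 Proof of part (iii)

Now $\Phi$ is convex, so $u^*$ solves problem (5). Put $\delta=u(t)-u^*$ and $J=\{i:u_i^*>0\}$. We bound $\delta$ in three steps.

First, since $a_i\ge t/C$ and $|\sqrt{\eta_i}-1|\le|\eta_i-1|$, the definition of $R$ gives $|\sqrt{u_i'}-\sqrt{u_i}|\le C\sqrt R/t$. By eq. (19), $\delta_i=O(\ell)$ for $i\notin J$.

Second, $E=O(t)$ gives $A\delta=O(t^{-1/2})$. The KKT conditions then give $\nabla\Phi(u^*)^T\delta\ge\nu^TA\delta\ge-Ct^{-1/2}$. By eq. (18), $\Phi(u(t))-\Phi(u^*)\le\Delta_t$. Thus $\delta^T|A|\delta=O(\ell^2)$, and $|A|\delta=O(\ell)$.

Third, let $U$ be the space of vectors $\xi$ supported in $J$ with $A\xi=|A|\xi=0$. For $\xi\in U$, the points $u^*\pm\epsilon\xi$ are feasible for small $\epsilon$, so optimality gives $b^T\xi=0$. Hence $\xi^T\nabla\Phi$ vanishes identically. Sum eq. (20) from $t$ to infinity and replace $d(s)$ by $d^*$. By eq. (19), the replacement costs $O(\ell^{1/2})\cdot O(\ell^{1/2})$, while $\sum_{s\ge t}\rho_s/s\le4\Delta_t$. We obtain $\sum_{i\in J}\xi_id_i^*\log(u_i(t)/u_i^*)=O(\ell)$. Since $\|\delta\|^2=O(\ell)$,
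$$\langle\xi,\delta\rangle_*:=\sum_{i\in J}\frac{d_i^*}{u_i^*}\,\xi_i\delta_i=O(\ell).$$

On vectors $x$ supported in $J$, the linear map $x\mapsto(Ax,\ |A|x,\ \langle\cdot,x\rangle_*|_U)$ is injective. Indeed, a vector in its kernel lies in $U$ and is orthogonal to itself. The three steps show that the image of $\delta_J$ is $O(\ell)$. Hence $\delta=O(\ell)$.

For sharpness, take the example of Section 3.2. There $u^*=(\frac14,\frac14,\frac12,0)$, $\nabla\Phi(u^*)=0$, and $\xi=(0,2,1,1)$ lies in $\ker A$. Suppose that $\|u(t)-u^*\|=o(1/\log t)$. The terms with $i=2,3$ in eq. (20) are absolutely summable by eq. (19). So $\log(u_4(t+1)/u_4(t))$ is the sum of an absolutely summable term and a term that is $o(1/(t\log t))$. It follows that $|\log u_4(t)|=o(\log\log t)$, which contradicts $u_4(t)=o(1/\log t)$. ∎
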